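# A Short Proof of the Sharp Bounds on Unconditional Quantile Effects

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper gives a short proof of the sharp bounds of Martínez-Iriarte (2023) on the effect of expanding a treatment on an unconditional quantile. The bounds and their sharpness follow from one identity: clipping a monotone function to the Kolmogorov-Smirnov band clips the implied quantile to the bounds. Every value between the bounds is therefore attained by a clipped straight line. This argument needs no continuity or strict monotonicity of the outcome distributions. We also determine exactly when the attaining distribution can be chosen strictly increasing, a property that can fail at an endpoint under the original assumptions.

## 1 Introduction

In this paper we give a short proof of the main identification result of Martínez-Iriarte (2023, Theorem 1). Suppose a policy extends a treatment, such as union coverage, to a further share $\delta$ of the population. The data do not reveal the outcome distribution of the *newly treated*. If its CDF is within vertical distance $c$ of an identified benchmark, it lies in a band, and the edges of the band bound each counterfactual quantile. The longer half of the result is sharpness. For each number $q$ between the bounds, one must find a CDF in the band that makes $q$ the counterfactual quantile.

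The original proof computes the height that this CDF must have at $q$, and checks in four cases that the height is within $c$ of the benchmark. It then builds one of two piecewise CDFs, according to whether the height is above or below the benchmark, with a weight function to repair a tail. It relies on continuous, strictly increasing distribution functions throughout.

We reverse the order of these steps. First we ignore all constraints and draw an increasing straight line that delivers $q$. Then we clip the line to the band. The result is a CDF, and since inversion exchanges minima and maxima, the quantile it delivers is $q$ clipped to the bounds, which is $q$ itself. The height never has to be checked, and one formula covers every $q$, even when outcomes have atoms or gaps in their support.

The original proof also asks that the attaining CDF be continuous, and strictly increasing where it lies in $(0,1)$. A clipped line has these properties if the benchmark is continuous and strictly increasing. In general, averaging over slopes provides them whenever any construction can. An example shows that this qualification is necessary.

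**Related Literature** The model, the bounds and their derivation from the edges of the band are due to Martínez-Iriarte (2023). His sharpness argument follows Lemma 2.1 of Kline and Santos (2013), who use the Kolmogorov-Smirnov restriction for missing data. For $c=1$ the bounds have the worst-case form of Manski (1994). The rule for inverting a minimum or a maximum is standard, and Martínez-Iriarte uses it to obtain the bounds. Our contribution is to observe that it also proves their sharpness.

The closest construction we know is in Stoye (2010), who bounds measures of spread using the *compressed* and *dispersed* distributions in a band. These correspond to the vertical and horizontal limits of our clipped lines. Masten, Poirier and Ren (2025) and Wang (2026) obtain sharp quantile bounds in other sensitivity models by showing that the edges of the band are themselves attainable. That route is not available here, because for $c>0$ the edges are not CDFs.

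**Notation** We write $\wedge$ for the minimum and $\vee$ for the maximum. For nondecreasing $F$, let $F^{-1}(t):=\inf\{y\in\mathbb R:F(y)\ge t\}$, with $\inf\emptyset=\infty$. A CDF is *regular* if it is continuous, and strictly increasing on the set where its value is in $(0,1)$.

## 2 Counterfactual Policies and the Global Effect

Let $Y(0)$ and $Y(1)$ be potential outcomes, $X\in\mathcal X$ covariates, and $D$ a binary treatment with $p:=\Pr(D=1)$. A policy is a second binary assignment $D_\delta$. The distribution of $(Y,D,D_\delta,X)$ is known, where $Y:=Y(D)$. The outcome under the policy is $Y_{D_\delta}:=Y(D_\delta)$.

**Assumption 1 (Policy).** $D_\delta\ge D$ and $\Pr(D_\delta=1)=p+\delta$, where $0<\delta<1-p$.

We leave out $\delta=0$, where the effect and both bounds are zero.

**Definition 1 (Global Effect).** The global effect at the $\tau$-quantile is $G_{\tau,D_\delta}:=F_{Y_{D_\delta}}^{-1}(\tau)-F_Y^{-1}(\tau)$.

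**Assumption 2 (Regularity).** The CDFs $F_{Y|D=d,X=x}$, for all $d$ and $x$, are regular. So are $F_{Y|D_\delta=0}$ and $F_{Y(1)|D=0,D_\delta=1}$.

**Assumption 3 (KS-distance).** The support of $X$ among the treated contains its support among the newly treated. For a known $c\in[0,1]$, the matched CDF
$$F_M(y):=\int_{\mathcal X}F_{Y|D=1,X=x}(y)\,dF_{X|D=0,D_\delta=1}(x)$$
satisfies $\sup_y|F_{Y(1)|D=0,D_\delta=1}(y)-F_M(y)|\le c$.

These are the assumptions of Martínez-Iriarte (2023) for a given policy, with the support condition placed next to the definition it serves. Following that paper, put
$$\tilde F_A:=pF_{Y|D=1}+(1-p-\delta)F_{Y|D_\delta=0},\qquad F_A:=\tilde F_A+\delta F_M .$$
Conditioning on the three possible values of $(D,D_\delta)$ gives
$$F_{Y_{D_\delta}}=\tilde F_A+\delta F_{Y(1)|D=0,D_\delta=1}.\tag{1}$$

Call a CDF $H$ *feasible* if $\sup_y|H(y)-F_M(y)|\le c$. Every feasible $H$ is compatible with the data. Indeed, replace $Y(1)$ on the event $\{D=0\}$ by an independent draw from $H$. This leaves $(Y,D,D_\delta,X)$ unchanged and makes $H$ the CDF of the newly treated. Assumptions 1 and 3 are preserved, and so is Assumption 2 if $H$ is regular.

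Fix $\tau\in(0,1)$. For any nondecreasing $f:\mathbb R\to\mathbb R$, which need not be a CDF, define
$$Q(f):=\inf\{y:\tilde F_A(y)+\delta f(y)\ge\tau\}.$$
By (1), the global effect is $Q(H)-F_Y^{-1}(\tau)$ when the newly treated have CDF $H$. The bounds on $Q(H)$ will be
$$\theta_L:=\tilde F_A^{-1}(\tau-\delta)\vee F_A^{-1}(\tau-\delta c),\qquad 
\theta_U:=\tilde F_A^{-1}(\tau)\wedge F_A^{-1}(\tau+\delta c).$$
Both are finite for $\tau\in(\delta,1-\delta)$. The next definition describes the values at which the band forces a CDF to be flat.

**Definition 2 (Blocked Values).** For a real $q\in[\theta_L,\theta_U]$, let $h_q:=(\tau-\tilde F_A(q))/\delta$. We call $q$ *blocked* if $0<h_q<1$ and either $F_M(y)+c=h_q$ for some $y>q$, or $F_M(y)-c=h_q$ for some $y<q$.

**Theorem 1 (Sharp Bounds on the Global Effect).** *Let Assumptions 1 and 3 hold, and let $\tau\in(0,1)$.*

*(i) The global effect satisfies*
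$$\theta_L-F_Y^{-1}(\tau)\le G_{\tau,D_\delta}\le\theta_U-F_Y^{-1}(\tau).$$

*(ii) The bounds are sharp: for each real $q\in[\theta_L,\theta_U]$ there is a feasible CDF $H$ with $Q(H)=q$.*

*(iii) If Assumption 2 also holds, $H$ can be chosen continuous. It can be chosen regular if and only if $q$ is not blocked.*

The proof is in Appendix A.

**Remark 1 (Martínez-Iriarte (2023)).** Parts (i) and (ii) give Theorem 1 of that paper, with sharpness as defined in its Remark 5. They do so without its Assumption 2 or its restriction to $\tau\in(\delta,1-\delta)$. The proof there additionally claims a regular $H$ for every $q$. Part (iii) establishes that claim in every case in which it is true.

**Remark 2.** The CDF that proves (ii) is the line $h_q+s(y-q)$, with any slope $s>0$, clipped to lie between $0\vee(F_M-c)$ and $1\wedge(F_M+c)$. If $F_M$ is continuous and strictly increasing on $\mathbb R$, this CDF is already regular. Wherever its value is in $(0,1)$ it agrees with the line or with $F_M\pm c$, and each of these three functions takes a given value at most once.

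## 3 Understanding the Blocked Values

The next lemma locates the blocked values. It is not used in the proof of Theorem 1.

**Lemma 1.** *Let Assumptions 1, 2 and 3 hold, and let $\tau\in(\delta,1-\delta)$. (i) If $F_A$ takes each of the values $\tau\pm\delta c$ only once, then only $\theta_L$ and $\theta_U$ can be blocked. (ii) If $F_{Y|D_\delta=0}$ and all the $F_{Y|D=1,X=x}$ have the same support, then no value is blocked.*

The original proof treats $F_A$ as invertible, so it works within case (i). There, regular CDFs attain every value strictly between the bounds. In case (ii) they attain the whole closed interval. Without a common support, an endpoint can be lost.

**Example 1 (A blocked endpoint).** Take no covariates, $p=1/2$, $\delta=1/10$, $c=1/2$ and $\tau=3/4$. Let $Y(1)$ be uniform on $[0,1]$, let $Y(0)$ be uniform on $[0,4]$, and let $(D,D_\delta)$ be independent of them. All three assumptions hold, and $F_A$ is regular. On $[1,4]$,
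$$\tilde F_A(y)=\tfrac12+\tfrac y{10},\qquad F_A(y)=\tfrac35+\tfrac y{10},$$
so $[\theta_L,\theta_U]=[3/2,2]$.

A continuous $H$ with $Q(H)=2$ has $H(2)=1/2$, while feasibility requires $H(1)\ge1/2$. Thus $H=1/2$ on $[1,2]$, and $H$ is not regular. By Theorem 1 and Lemma 1, feasible CDFs attain exactly $[3/2,2]$, and regular feasible CDFs attain exactly $[3/2,2)$. Neither bound can be tightened in either class.

## 4 Conclusion

This paper derives the bounds on the global effect and their sharpness from a single clipping identity. Applied to the true distribution of the newly treated, the identity gives the bounds. Applied to a straight line, it gives a distribution attaining any chosen value between them. The regularity assumptions matter only if the attaining distribution must satisfy them too.

## References

Kline, P., and A. Santos. 2013. "Sensitivity to Missing Data Assumptions: Theory and an Evaluation of the U.S. Wage Structure." *Quantitative Economics* 4(2): 231–267.

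Manski, C. F. 1994. "The Selection Problem." In *Advances in Econometrics: Sixth World Congress*, Vol. 1, ed. C. A. Sims. Cambridge University Press.

Martínez-Iriarte, J. 2023. "Sensitivity Analysis in Unconditional Quantile Effects." arXiv:2303.14298. We refer to the version of November 2026.

Masten, M. A., A. Poirier, and M. Ren. 2025. "A General Approach to Relaxing Unconfoundedness." arXiv:2501.15400.

Stoye, J. 2010. "Partial Identification of Spread Parameters." *Quantitative Economics* 1(2): 323–357.

Wang, P. 2026. "Nested Sensitivity Envelopes for Transported Quantile Treatment Effects." arXiv:2605.09264.

## Appendix

### A Proofs

***Proof of Theorem 1.*** A CDF is feasible exactly when it lies between
$$\underline H:=0\vee(F_M-c)\qquad\text{and}\qquad\overline H:=1\wedge(F_M+c).$$
The set defining $Q(f)$ contains every point to the right of any of its points. Taking $f\wedge g$ intersects two such sets, and taking $f\vee g$ unites them. Hence
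$$Q(f\wedge g)=Q(f)\vee Q(g),\qquad Q(f\vee g)=Q(f)\wedge Q(g).$$
In particular, $Q(\overline H)=Q(1)\vee Q(F_M+c)=\theta_L$ and $Q(\underline H)=Q(0)\wedge Q(F_M-c)=\theta_U$. Also $\theta_L\le\theta_U$, because $\underline H\le\overline H$. The clipped function $Tf:=\overline H\wedge(\underline H\vee f)$ therefore satisfies
$$Q(Tf)=\theta_L\vee\bigl(\theta_U\wedge Q(f)\bigr).\tag{A.1}$$

*(i)* The CDF $H$ of the newly treated is feasible, so $H=TH$. By (A.1), $Q(H)\in[\theta_L,\theta_U]$.

*(ii)* For $s>0$, let
$$\ell_s(y):=h_q+s(y-q),\qquad H_s:=T\ell_s .$$
The function $\tilde F_A+\delta\ell_s$ is strictly increasing and equals $\tau$ at $q$. So $Q(\ell_s)=q$, and (A.1) gives $Q(H_s)=q$.

The function $H_s$ is nondecreasing, right-continuous, and between $\underline H$ and $\overline H$. Far to the left it equals $\underline H$, which tends to $0$. Far to the right it equals $\overline H$, which tends to $1$. It is thus a feasible CDF.

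*(iii)* Now $\tilde F_A$ and $F_M$ are continuous by dominated convergence, and so is each $H_s$. Any continuous $H$ with $Q(H)=q$ has $\tilde F_A(q)+\delta H(q)=\tau$, that is, $H(q)=h_q$. If $H$ is also feasible, then
$$h_q\le H(y)\le\overline H(y)\ \text{ for }y>q,\qquad \underline H(y)\le H(y)\le h_q\ \text{ for }y<q.\tag{A.2}$$
If $q$ is blocked, (A.2) forces $H(y)=H(q)\in(0,1)$ for some $y\ne q$, so $H$ is not regular.

Suppose $q$ is not blocked. If $c=0$, then $H_s=F_M=F_{Y(1)|D=0,D_\delta=1}$, which is regular by assumption. If $c>0$, then $\underline H<\overline H$ everywhere. List the positive rationals as $s_1,s_2,\dots$ and set
$$H:=\sum_{n\ge1}2^{-n}H_{s_n}.$$
The series converges uniformly, so $H$ is a continuous feasible CDF. Each $\tilde F_A+\delta H_{s_n}$ is below $\tau$ to the left of $q$ and at least $\tau$ to its right, so $Q(H)=q$.

If $H$ were not regular, it would be constant near some $y\neq q$, with $H(y)\in(0,1)$. Each $H_{s_n}$, being nondecreasing, would be constant there too. Then no $\ell_{s_n}(y)$ lies in the nonempty interval $(\underline H(y),\overline H(y))$, since otherwise $H_{s_n}=\ell_{s_n}$ near $y$.

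If $y>q$, the numbers $\ell_{s_n}(y)$ are dense in $(h_q,\infty)$, so $\overline H(y)\le h_q$, and (A.2) gives $\overline H(y)=h_q=H(y)$. If $y<q$, they are dense in $(-\infty,h_q)$, and likewise $\underline H(y)=h_q=H(y)$. Since $H(y)\in(0,1)$, either equality says that $q$ is blocked, a contradiction. ∎

***Proof of Lemma 1.*** Let $q$ be blocked, with $y$ as in Definition 2. The feasible CDF $H_s$ has $H_s(q)=h_q$, so $|h_q-F_M(q)|\le c$. If $y>q$, then
$$F_M(q)\le F_M(y)=h_q-c\le F_M(q).$$
Hence $F_M$ is constant on $[q,y]$, and $F_A(q)=\tau-\delta c$. Symmetrically, if $y<q$, then $F_M$ is constant on $[y,q]$, and $F_A(q)=\tau+\delta c$.

*(i)* By uniqueness, either $q=F_A^{-1}(\tau-\delta c)\le\theta_L$ or $q=F_A^{-1}(\tau+\delta c)\ge\theta_U$. So $q$ is an endpoint of $[\theta_L,\theta_U]$.

*(ii)* By Assumption 2, the common support is an interval on which $F_M$ is strictly increasing. Since $\tilde F_A(q)=\tau-\delta h_q\in(0,1-\delta)$, the point $q$ is interior to this interval. Then $F_M$ cannot be constant between $q$ and $y$, a contradiction. ∎
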